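\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Can Transformers Learn the Cycle Task?\\
Crossing the Globality Barrier without a Scratchpad}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a Transformer trained from scratch learn to compose a long chain of syllogisms from final answers alone? Abbe, Bengio, Lotfi, Sandon and Saremi conjectured that efficient learning requires constant \emph{globality degree}, and proposed the \emph{cycle task} (one cycle or two?) as the benchmark for this barrier. We prove that the cycle task is learnable. A bidirectional softmax Transformer of logarithmic depth, initialized with independent centered Gaussian weights, reaches any inverse-polynomial error in polynomial time under layer-wise noisy gradient descent on the cross-entropy loss. It uses no scratchpad and no curriculum. More generally, a single training schedule learns $s$--$t$ connectivity from edge lists under essentially every distribution of undirected graphs, once vertex names and edge order are shuffled. The barrier fails because the attention layers do not need the labels. After five gradient steps, even on random labels, they compute the effective resistance between the queried vertices on every graph of the given format.
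\end{abstract}

\section{Introduction}
Transformers of logarithmic depth can express graph connectivity \cite{sanford,merrill}. Whether gradient descent can find such a solution is much less clear. When the data contain easy examples, or when the intermediate steps are written out, a model can be led to compose step by step \cite{abbe,wang,ranmilo}. Without such help, the label may be independent of every small part of the input, and the gradient then seems to have nothing to follow. This paper shows that a Transformer can learn in this situation too. We begin with the example on which the question was raised.

\subsection{Syllogisms on cycles}
Deciding whether $s\Rightarrow t$ follows from a list of implications amounts to finding a path in a graph. On random graphs a model can often guess the answer from degrees. To remove such shortcuts, Abbe et al.\ \cite{abbe} introduced the following distribution.

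\begin{definition}[Cycle task \cite{abbe}]\label{def:cycle}
The label $Y$ is a fair coin. If $Y=0$, the graph consists of two directed cycles of length $n$, one through $s$ and one through $t$. If $Y=1$, it is one directed cycle of length $2n$ on which $s$ and $t$ are at distance $n$. The vertices get distinct uniformly random names. The input lists the edges in uniformly random order, followed by the query $(s,t)$.
\end{definition}

For example, \texttt{d>b;c>e;f>a;e>d;b>f;a>c;a?d;} has $n=3$ and label $1$.

\subsection{The globality barrier}
The \emph{globality degree} of a distribution is the least number of input tokens which, together with the token histogram, have inverse-polynomial mutual information with the label. The cycle task has globality at least $n$ \cite[Lemma 1]{abbe}. Conjecture 1 of \cite{abbe} concerns \emph{regular} Transformers, meaning those of polynomial size with bidirectional attention and Gaussian weights and positional embeddings. It states that such a model can weakly learn a well-behaved distribution efficiently if and only if the globality is constant. The cycle task is named there as a well-behaved distribution.

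Two kinds of evidence support the barrier. In experiments, the training time on the cycle task appears to grow exponentially with $n$. Also, \cite[Theorem 1]{abbe} proves hardness for a variant with three cycles whose vertices are arranged in layers. The proof shows that training on the true labels is indistinguishable from training on random labels, and that a network trained on random labels has no correlation with the target. The cycle task itself was left open. We ask:
\begin{center}
\emph{(1) Can a regular Transformer learn the cycle task in polynomial time?}\\
\emph{(2) If so, does it learn to decide connectivity, or only a shortcut for that distribution?}
\end{center}

\subsection{Our contributions}
\begin{itemize}
\item We answer the first question positively.
\begin{itemize}
\item Theorem~\ref{thm:cycle} shows that a regular Transformer of depth $O(\log n)$ learns the cycle task to any inverse-polynomial error by layer-wise noisy gradient descent. Thus the globality barrier fails on the task that motivated it.
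\item Theorem~\ref{thm:general} extends this to all shuffled distributions on unions of directed cycles, and on undirected graphs, under mild non-degeneracy conditions. The training schedule does not depend on the distribution, and no easy examples are needed.
\end{itemize}
\item We identify what is learned, which answers the second question.
\begin{itemize}
\item Theorem~\ref{thm:features} shows that after five gradient steps the hidden state at the query encodes the effective resistance between $s$ and $t$. This holds on every input of the family, including inputs outside the support of the training distribution.
\item The same features arise when the labels are replaced by coin flips. They are learned from the symmetry between names and from the fact that the two ends of an edge never carry the same name. Globality measures dependence on the label, so it sees neither.
\end{itemize}
\end{itemize}
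The training is layer-wise, its rates are chosen with care, and the polynomials are large. The results concern what is possible in polynomial time and do not conflict with the AdamW experiments of \cite{abbe}.

\section{Results on learning connectivity}
{\bf Prior literature.} Gradient descent can emulate general learning algorithms when the network and its initial weights are designed for that purpose \cite{abbesandon}. Random initialization removes this power, because it imposes symmetries \cite{nonuniv,abbe}. Ye et al.\ \cite{ye} analyze training for connectivity in a disentangled Transformer with nonnegative equivariant weights, on adjacency matrices of Erd\H{o}s--R\'enyi graphs. Wang et al.\ \cite{wang} prove that a Transformer of logarithmic depth learns long compositions, using easy-to-hard data and value matrices fixed by hand. Ran-Milo et al.\ \cite{ranmilo} obtain graph traversal from outcome rewards, using a chain of thought and simple examples. Training dynamics for graph search are also studied in \cite{ma}. We are not aware of an earlier guarantee for learning connectivity from a fully random initialization under a distribution of unbounded globality.

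\subsection{Defining the tasks, the model and the training}
\begin{definition}[Connectivity tasks]\label{def:tasks}
An input $X$ is a string
\[
v_1\,\texttt{>}\,v_1'\,\texttt{;}\;\cdots\;v_m\,\texttt{>}\,v_m'\,\texttt{;}\;s\,\texttt{?}\,t\,\texttt{;}
\]
padded with blanks to length $T$. Each vertex name is a single token from $[N]$. We require that $v_j\ne v_j'$, that $s\ne t$, and that $s$ and $t$ occur in the edge list. The label is $1$ if $s$ and $t$ lie in the same component and $0$ otherwise. We consider two families of inputs.
\begin{enumerate}
\item[(C)] The edges $v_j\to v_j'$ form a disjoint union of directed cycles. Here $N\ge m$ and $T\ge 4m+4$, so no padding is needed.
\item[(U)] The edges form any undirected multigraph other than a matching. Here $N\ge 2m$ and $T\ge 8m^3$.
\end{enumerate}
A distribution on a family is \emph{shuffled} if it is invariant under permuting the names, permuting the edges, exchanging $s$ and $t$, and, in family (U), exchanging the two ends of any edge.
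\end{definition}

Any distribution can be shuffled without changing the labels. The cycle task is a shuffled distribution on (C) with $m=2n$. Throughout, $m$ is large, $\eps\le 1/2$, and $N$, $T$ and $1/\eps$ are at most polynomial in $m$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

\begin{definition}[Model]\label{def:model}
The hidden states form matrices $Z^{(l)}\in\R^{T\times d}$ with rows $z_i^{(l)}$. The embedding is $z_i^{(0)}=e_{X_i}+p_i+\nu$, with token embeddings $e$, positional embeddings $p$ and a bias $\nu$. For $l=1,\dots,L$, writing $Z=Z^{(l-1)}$,
\[
Z^{(l)}=Z+A_l\,Z\,(O_lV_l)^\top,\qquad A_l=\softmax\big(ZQ_l^\top K_lZ^\top\big),
\]
where $Q_l,K_l,V_l,O_l\in\R^{d\times d}$ and the softmax acts on rows, without a mask. The output is
\[
f(X)=c+\frac1T\sum_{i=1}^T\psi\big(z_i^{(L)}\big),\qquad
\psi(z)=\frac1{\sqrt h}\sum_{r=1}^h a_r\,\sigma\big(\alpha\langle w_r,z\rangle+b_r\big),
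\]
where $\alpha$ is a fixed scale. The prediction is $1$ if $f(X)>0$ and $0$ otherwise. All weights start as independent centered Gaussians, with one variance for each block $e,p,\nu,Q_l,K_l,V_l,O_l,w,b,a,c$.
\end{definition}

Equivalently, all weights are standard Gaussians and each block has a fixed multiplier. The usual factor $1/\sqrt d$ in the logits is absorbed in $Q_l$. As is common in analyses of training, we omit normalization layers and keep a single feed-forward layer. The activation $\sigma$ may be any $C^4$ function whose first four derivatives are bounded and which satisfies $\E[\sigma(b)\sigma''(b)]>0$ for $b\sim\mathcal N(0,1)$. Softplus qualifies. So does GELU, for which this expectation is $1/(6\sqrt3\,\pi)$.

\begin{definition}[Layer-wise noisy gradient descent]\label{def:gd}
Let $\cL=\E[\log(1+e^{f(X)})-Yf(X)]$ be the cross-entropy loss. A \emph{schedule} fixes in advance which blocks are updated at each step, and a rate $\eta>0$ for each of them. An updated block receives an estimate $\hat g$ of its gradient, with an arbitrary error of norm at most $\delta$. A \emph{plain} step subtracts $\eta\hat g$ from the block. A \emph{normalized} step subtracts $\eta\hat g/\|\hat g\|$. The model and schedule are \emph{polynomial} if $d$, $h$, the number of steps, the rates, the variances, $\alpha$ and $\delta$ all lie between $m^{-O(1)}$ and $m^{O(1)}$.
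\end{definition}

The tolerance $\delta$ covers mini-batches of polynomial size and Gaussian gradient noise of inverse-polynomial size. The per-example gradients of the updated blocks stay polynomially bounded in our runs, so clipping at a large polynomial level has no effect.

\subsection{Transformers learn connectivity: formal results}
\begin{theorem}\label{thm:cycle}
There are a polynomial model of depth $O(\log n)$ and a polynomial schedule of plain steps with the following property. When the model is trained on the cycle task, with probability at least $1-\eps$ over the initialization, its final classification error is at most $\eps$.
\end{theorem}

\begin{corollary}
The cycle task has globality at least $n$ and is efficiently learnable by a regular Transformer. Hence the `only if' direction of \cite[Conjecture 1]{abbe} fails for layer-wise noisy gradient descent.
\end{corollary}

The conjecture does not fix an optimizer. A version restricted to one constant rate for all layers is not addressed here. With normalized steps, the schedule can be made independent of the distribution.

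\begin{theorem}\label{thm:general}
Given $m,N,T,\eps$, there are a polynomial model of depth $O(\log m)$ and a polynomial schedule, consisting of five normalized steps followed by plain steps on $(a,c)$, with the following property. For every shuffled distribution on (C) or on (U) in which each label has probability at least $\eps$, with probability at least $1-\eps$ over the initialization, the final classification error is at most $\eps$.
\end{theorem}

Theorems~\ref{thm:cycle} and~\ref{thm:general} are proved in Appendix~\ref{app:learning}.

\begin{remark}
The freedom to choose rates does not by itself defeat the lower bound of \cite{abbe}. That proof uses two facts about training: positions are treated symmetrically, and the data enter through noisy clipped gradients. Neither is affected by layer-wise rates. In their layered three-cycle task, the inputs alone do not reveal which two positions form an edge. Once the same graphs are shuffled, and two of the three marked vertices are queried, they lie in (C) and Theorem~\ref{thm:general} applies. The hardness of that task therefore depends on how the graphs are written down.
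\end{remark}

\subsection{Random labels suffice to learn the features}
Let $\Res(x)\in(0,\infty]$ be the effective resistance between $s$ and $t$ when each edge of the input $x$ is a unit resistor. Put $\omega=(m+2)/m^2$ in family (C) and $\omega=1$ in family (U), and define
\[
\lev(x)=\frac{\Res(x)}{\omega^2+\Res(x)}.
\]
If $s$ and $t$ are not connected, then $\lev(x)=1$. Otherwise $\Res(x)\le m$, so $\lev(x)\le 1-1/(1+m^3)$.

\begin{theorem}\label{thm:features}
Run the first five steps of Theorem~\ref{thm:general}, either on a distribution as in that theorem, or on any shuffled distribution with the labels replaced by independent fair coins. Let $q$ be the position of $s$ in the query. With probability at least $1-\eps$, the following hold.
\begin{enumerate}
\item There are an orthogonal projection $\Pi$ and a scalar $\zeta>0$ such that, for \emph{every} input $x$ of the family,
\[
\big|\,\zeta\,\|\Pi z_q^{(L)}(x)\|^2-\lev(x)\big|\le m^{-4}.
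\]
\item There is an output layer $(a^*,c^*)$ of polynomial norm with which the network decides connectivity on every input of the family, with $|f(x)|\ge m$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:features}. In particular, the features learned on the cycle task decide reachability for any number of cycles of any lengths with the same total number of edges.

\section{Five steps to cross the barrier}
{\bf Prior literature.} Several ingredients below have been used elsewhere. Layer-wise training is standard in the theory of feature learning \cite{leap}, and successive single gradient steps on nearly orthogonal embeddings appear in \cite{bietti}. Attention gradients can reveal dependencies between positions \cite{nichani}. Training on random labels, called the junk flow in \cite{parities}, can align weights with the input covariance \cite{maennel}. Identity components in attention matrices help with abstract symbols \cite{symbols}, and \cite{ye} uses relabeling symmetry to reduce weights to identity and all-ones components. Linear attention with hand-set weights can whiten its tokens \cite{oswald}, and can compute effective resistances from an incidence matrix \cite{cheng}. The orthogonalizing iteration is classical \cite{bjorck}, as is the link between leverage and resistance \cite{spielman}. The new point is that gradient descent reaches such a computation from random weights and raw tokens, with no signal from the labels.

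\subsection{The schedule}\label{sec:schedule}
The depth is $L=2k+2$, where $k$ is a large multiple of $\log m$. We then choose
\[
1/\beta,\quad \rho,\quad \gamma,\quad 1/\alpha,\quad \text{the number of final steps},\quad 1/\delta,\quad d,\quad h
\]
in this order. Each is a power of $m$ that is large enough in terms of $N,T,\eps,k$ and the earlier ones.

The initial variances are $1/d$ for $e,K_l,V_l$; $\rho^2/d$ for $p$; $1$ for $w,b$; $\delta^2/(9h)$ for $\nu,Q_l,O_l,a$; and $(m/\eps)^2$ for $c$. Put $\gamma_j=\gamma T(2/3)^j$ and
\[
\lambda_1=1,\qquad\lambda_2=\gamma,\qquad \lambda_{2j+3}=\frac{T}{3\beta},\qquad\lambda_{2j+4}=1\qquad(0\le j<k).
\]
Table~\ref{tab:schedule} lists the five normalized steps. There $\mu$ is the mean embedded token for exactly orthogonal embeddings, so $\|\mu\|$ depends only on $m,N,T,\rho$. At steps 1, 3 and 4, the bias $c$ also takes a normalized step of rate $2m^2/\eps$. After step 5, only $(a,c)$ is trained, at a small constant rate.

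\begin{table}[h]
\centering
\caption{The five normalized steps.}\label{tab:schedule}
\begin{tabular}{clll}
\toprule
Step & Blocks & Rate & Effect\\
\midrule
1 & $a$ & $1$ & the output measures the energy of the hidden states\\
2 & $\nu$ & $\|\mu\|$ & the embeddings are centered\\
3 & every $O_l$ & $\lambda_l$ & every head copies names and nothing else\\
4 & $Q_1,Q_2$ & $T^4/\rho^2$ & two layers build the incidence matrix\\
5 & $Q_{2j+3}$, $0\le j<k$ & $\beta/\gamma_j^2$ & the other layers orthogonalize it\\
\bottomrule
\end{tabular}
\end{table}

\subsection{What each step learns}
\paragraph{An objective without labels.} While $|c|$ is large, the model predicts one class with confidence, and the gradient moves $f$ in the same direction on all examples of the other class. After step 1, the nonconstant part of $f$ is essentially a multiple of the mean squared norm of the hidden states, plus a linear term. Steps 2 to 5 are gradient steps on this energy.

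\paragraph{Copying and matching.} The distribution is invariant under renaming. By Schur's lemma, the gradient of each attention matrix acts on the span of the centered names as a multiple of the identity. One step therefore produces a head that copies names, or a head that compares them.

\paragraph{Finding the edges.} The positional part of the query gradient is governed by the collision probabilities $\Pr(X_i=X_j)$. After step 4, each name attends to the positions that never carry the same name. Two such layers turn the two ends of an edge $\{v,v'\}$ into multiples of $\pm(e_{v'}-e_v)$. They treat the query as one more edge.

\paragraph{Composing.} Each further pair of layers applies one Newton--Schulz step $F\mapsto(3F-FF^\top F)/2$ to this incidence matrix. After $O(\log m)$ steps, all nonzero singular values are close to $1$. The query row then has the largest possible norm exactly when $e_s-e_t$ is not spanned by the edges, that is, when $s$ and $t$ are not connected.

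\section{Conclusion}
High globality does not prevent a randomly initialized Transformer from learning connectivity in polynomial time. The input distribution can teach the attention layers a global computation before the labels play any role, and the target is then a linear threshold of the learned features. A measure of learnability for general input distributions therefore has to account for what can be learned from the inputs alone.

Several questions remain. Our proof needs some rates to be set with inverse-polynomial precision, and we do not know whether training all layers at one constant rate also succeeds. We have not treated causal masking. Finally, directed graphs are covered only when they are unions of cycles. General directed reachability is not a question about linear spans and needs another mechanism.

\appendix

\section{Proof of Theorem~\ref{thm:features}}\label{app:features}
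We first study an ideal run, in which the embeddings are exactly orthogonal and the loss is replaced by an energy. Symmetry lets us compute this run explicitly. We then show that the actual run stays close to it. The second part needs care, since an error that grew by a polynomial factor in each layer would be too large after $\log m$ layers.

\paragraph{Notation.} Let $J=\mathbf 1\mathbf 1^\top/T$ and $C=I-J$. Let $W_l=Q_l^\top K_l$ and $M_l=O_lV_l$. The \emph{name positions} are the $2m$ edge positions and the two query positions. The \emph{partner} $i^*$ of a name position $i$ is the other end of the same edge or of the query. Let $D_y$ be the law of $X$ given $Y=y$, and let $\pi_y=\Pr(Y=y)$. We only use that $D_0,D_1$ are shuffled and that $\pi_0,\pi_1\ge\eps$. This covers both true and random labels.

A quantity is \emph{negligible} if it is smaller than every inverse power of $m$. The letter $P$ denotes a bound $m^{O(1)}$ that may change from line to line. It may depend on $N,T,\eps,k,\beta,\rho,\gamma$, but \emph{not} on $\alpha,\delta,d,h$. The \emph{inner parameters} $\theta$ are the embedding vectors, $\nu$, and the matrices $Q_l,K_l,V_l,O_l$. We write $\|\theta\|$ for the largest of their norms.

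\subsection{The ideal run}\label{app:ideal}
For $r\le d$, a $d\times r$ matrix with $\mathcal N(0,1/d)$ entries has all singular values within $(\sqrt r+\sqrt m)/\sqrt d$ of $1$, except with probability $2e^{-m/2}$. Hence, except with negligible probability, the initial $\theta_0$ is within $\delta$ of a point $\theta_0^\circ$ with the following properties.
\begin{itemize}
\item The token embeddings and the vectors $p_i/\rho$ are orthonormal. Call their span $\cE$.
\item The matrices $K_l,V_l$ have norm at most $4$ and are isometries on $\cE$.
\item $Q_l=O_l=0$ and $\nu=0$.
\end{itemize}
To obtain $\theta_0^\circ$, replace the matrix of rescaled embeddings by the nearest isometry. Then do the same for the restrictions of $K_l$ and $V_l$ to $\cE$, which are Gaussian by independence. In this subsection all quantities refer to ideal parameters.

Let $\cS=\{\sum_{v\in[N]}x_ve_v:\sum_vx_v=0\}$, and let $\Pi$ be the orthogonal projection onto $\cS$. Split a hidden state as $Z=U+R$ with $U=Z\Pi$, and call the rows $u_i$ and $r_i$. At the input, $u_i=e_{X_i}-\frac1N\sum_ve_v$ at name positions and $u_i=0$ elsewhere. The matrix $R$ does not depend on $X$. Let $\mu$ be the mean of its rows at $\theta_0^\circ$. Then $\mu\perp\cS$ and $\|\mu\|\ge\rho/\sqrt T$.

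Put $\kappa_1=\E[\sigma'(b)^2]$, $\kappa_2=\E[\sigma(b)\sigma''(b)]$ and $\kappa=\kappa_1/\kappa_2>0$. Define the \emph{energy}
\[
\cH=\frac1T\sum_{i=1}^T\Big(\tfrac12\|z_i^{(L)}\|^2+\kappa\langle\mu,z_i^{(L)}\rangle\Big).
\]
The \emph{ideal run} has $\theta_1^\circ=\theta_0^\circ$. It performs steps 2 to 5 of Table~\ref{tab:schedule} with the exact normalized gradient of $\E_{D_y}\cH$. It descends at steps 2, 3 and 5, and ascends at step 4. The class $y$ may be chosen arbitrarily at each step.

\begin{lemma}\label{lem:schur}
Let $X$ be shuffled. Let $u(X),u'(X)\in\cS$ be equivariant under renaming, and let $g(X)\in\R$ be invariant. Then $\E[gu]=0$ and $\E[g\,u\,u'^\top]=\frac{\E[g\langle u,u'\rangle]}{N-1}\,\Pi$.
\end{lemma}
\begin{proof}
A vector of $\R^N$ fixed by all permutations is constant. A matrix commuting with all permutations is a combination of the identity and the all-ones matrix. Restrict to $\cS$ and take the trace.
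\end{proof}

Let $\bar u$ be the mean of the input rows $u_i$. The vector $T\bar u$ is the projection onto $\cS$ of the vector of name counts. Two of these counts differ: in (C) both $2$ and $3$ occur, and in (U) some name is absent. Hence
\begin{equation}\label{eq:ubar}
\|\bar u\|^2\ge 1/(2T^2).
\end{equation}

\begin{lemma}[Steps 2 and 3]\label{lem:copy}
After step 2,
\begin{equation}\label{eq:R}
JR=0,\qquad \langle p_i,r_j\rangle=\rho^2C_{ij},\qquad \rho^2C\preceq RR^\top\preceq(\rho^2+T)\,C.
\end{equation}
After step 3, $M_l$ has range in $\cS$ and equals $-\lambda_l\Pi$ on $\cE$. From then on, layer $l$ leaves $R$ unchanged and maps $U$ to $(I-\lambda_lA_l)U$.
\end{lemma}
\begin{proof}
Before step 3 every layer is the identity. By Lemma~\ref{lem:schur}, the gradient in $\nu$ is $(1+\kappa)\mu$, so step 2 sets $\nu=-\mu$. This replaces $R$ by $CR$. Before the step, $r_i$ was $p_i$ plus a vector of norm at most $1$ orthogonal to every $p_j$. This gives \eqref{eq:R}.

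At step 3 all attention matrices equal $J$, and the mean of the rows of $Z$ is $\bar u$. The gradient in $M_l$ is therefore
\[
\E[(\bar u+\kappa\mu)\bar u^\top]=\frac{\E\|\bar u\|^2}{N-1}\,\Pi,
\]
which is nonzero by \eqref{eq:ubar}. The gradient in $O_l$ is this matrix times $V_l^\top$. So $O_l=-\lambda_l\Pi V_l^\top$ and $M_l=-\lambda_l\Pi V_l^\top V_l$. Finally, $\Pi V_l^\top V_lz=\Pi z$ for $z\in\cE$, because $V_l$ is an isometry on $\cE$.
\end{proof}

\begin{lemma}[Query gradients]\label{lem:query}
Suppose that step 3 has been taken, that $l<L$, and that $Q_l=\dots=Q_L=0$. Suppose that the input $Z=U+R$ of layer $l$ has $U$ equivariant under renaming. Put $G=CUU^\top C$ and
\[
\Gamma=\tau\Pi+R^\top\Sigma R,\qquad \tau=\frac{\E\|G\|_F^2}{N-1},\qquad\Sigma=\E G.
\]
Then the gradient of $\E\cH$ in $Q_l$ is $-(\lambda_l/T^2)K_l\Gamma$. A normalized step of rate $\eta$ makes $W_l$ equal to $\pm\eta\Gamma/\|\Gamma\|$ as a bilinear form on $\cE$, with $+$ for descent and $-$ for ascent.
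\end{lemma}
\begin{proof}
The later layers multiply $U$ by matrices $I-\lambda J$, and the last one has $\lambda=1$. So $U^{(L)}=C(I-\lambda_lA_l)U$, and $\cH$ equals $\|U^{(L)}\|_F^2/(2T)$ plus a constant. At $W_l=0$ we have $U^{(L)}=CU$ and $\mathrm dA_l=Z\,\mathrm dW_l\,Z^\top C/T$. Thus
\[
\mathrm d\cH=-\frac{\lambda_l}{T^2}\tr\big(U^\top CZ\,\mathrm dW_l\,Z^\top CU\big),\qquad
\nabla_{W_l}\cH=-\frac{\lambda_l}{T^2}Z^\top GZ.
\]
The entries of $G$ are invariant under renaming. Lemma~\ref{lem:schur} gives $\E[U^\top GU]=\tau\Pi$ and $\E[U^\top GR]=0$, so $\E[Z^\top GZ]=\Gamma$. The rest follows because $\Gamma$ is supported on $\cE$, where $K_l$ is an isometry.
\end{proof}

Both $\Pi$ and $\Gamma$ commute with renaming, so $U$ remains equivariant throughout the run. The two terms of $\Gamma$ act on orthogonal subspaces, so $\|\Gamma\|=\max(\tau,\|R^\top\Sigma R\|)$.

For an input $x$, define the incidence matrix $B=B(x)\in\R^{T\times d}$ by its rows:
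\[
B_i=\begin{cases}
\omega\,(e_{x_{i^*}}-e_{x_i})&\text{at edge positions},\\
e_{x_{i^*}}-e_{x_i}&\text{at query positions},\\
0&\text{elsewhere.}
\end{cases}
\]
Its nonzero rows come in opposite pairs, so $CB=B$. Also $\|B\|_F^2\le T$.

\begin{lemma}[Step 4]\label{lem:bind}
After step 4, $\|U^{(2)}/\gamma+B\|\le\beta/T$ for every input of the family.
\end{lemma}
\begin{proof}
Write $U=U^{(0)}$. Before the step, $U^{(1)}=CU$. So layers 1 and 2 have the same $G$ and the same $\Gamma$ in Lemma~\ref{lem:query}.

\emph{The logits.} We have $\|\Sigma\|\le\tr\Sigma\le T/2$ and $\tau\le T^2$. We also have $\|\Sigma\|\ge1$, since $\|u_i-u_{i^*}\|^2=2$ on every input. By \eqref{eq:R}, $\rho^2\le\|\Gamma\|\le T\rho^2$. The ascent step thus gives $W_1=W_2=-\vartheta\Gamma/\rho^4$ on $\cE$, for some $\vartheta\in[T^3,T^4]$. The rows of $U^{(0)}$ and $U^{(1)}$ have norm at most $2$. So in both layers the logits are
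\[
-\frac{\vartheta}{\rho^4}\Big(\tau\,U^{(l-1)}U^{(l-1)\top}+RR^\top\Sigma RR^\top\Big)=-\vartheta\Sigma+O\big(T^{O(1)}/\rho^2\big).
\]

We now describe $\softmax(-\vartheta\Sigma)$. We have $\Sigma=CSC$ with $S=\E[UU^\top]$. Here $S_{ij}=\Pr(X_i=X_j)-1/N$ if $i,j$ are name positions, and $S_{ij}=0$ otherwise. Let $\bar S_j$ be the mean of column $j$. Then $\Sigma_{ij}$ equals $S_{ij}-\bar S_j$ plus a term that depends only on $i$, which the softmax ignores. At a name position, $\bar S_j=(n_j-(2m+2)/N)/T$, where $n_j\ge1$ is the expected number of occurrences of the name $X_j$.

\emph{Rows at name positions.} Add the constant $\iota=(1-(2m+2)/T)/N>0$ to $S_{ij}-\bar S_j$. The result is $\iota$ if $j$ is not a name position, and otherwise it is
\begin{equation}\label{eq:score}
\Pr(X_i=X_j)-n_j/T.
\end{equation}
Let $\mathcal I_i$ be the set of name positions $j$ with $\Pr(X_i=X_j)=0$.

In family (U), some two edges share a vertex, and $s,t$ occur in the edge list. By shuffling, any two name positions that are not partners collide with probability at least $1/(2m^2)$. This is at least $(2m+2)/T\ge n_j/T$. In particular $\mathcal I_i=\{i^*\}$.

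In family (C), two tails never collide, and neither do two heads. A tail and the head of another edge collide with probability $1/(m-1)$. A query position and an edge position collide with probability $1/m$. Also $n_j=2+2/m$ at edge positions and $n_j=3$ at query positions, so $n_j/T\le1/m$. For a tail, $\mathcal I_i$ consists of $i^*$ and the other $m-1$ tails, and similarly for a head. For a query position, $\mathcal I_i=\{i^*\}$.

In both families, \eqref{eq:score} is constant and at most $-1/T$ on $\mathcal I_i$, and it is nonnegative outside $\mathcal I_i$. Since $\vartheta\ge T^3$, row $i$ of the softmax is uniform on $\mathcal I_i$ up to a negligible error.

\emph{Other rows.} These have weights proportional to $\exp(\vartheta\bar S_j)$. By \eqref{eq:ubar}, $\sum_j\bar S_j=T\,\E\|\bar u\|^2\ge1/(2T)$, so $\vartheta\max_j\bar S_j\ge T/2$. As $\bar S_j=0$ outside the name positions, the weight there is negligible. The weight is constant over the edge positions, and constant over the query positions.

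\emph{The output.} Let $\bar A$ be $\softmax(-\vartheta\Sigma)$ with these negligible weights removed and the rows renormalized. We claim that $\bar A(I-\bar A)U=B$ for every input of the family. Put $D_i=u_{i^*}-u_i=e_{x_{i^*}}-e_{x_i}$. If $\mathcal I_i=\{i^*\}$, then row $i$ of $(\bar A-\bar A^2)U$ is $D_i$, as required.

In (C), the tails and the heads have the same sum $u_+$ of rows $u_i$, and the $D_i$ sum to zero over each of the two sets. For an edge position $i$ this gives
\[
(\bar AU)_i=\frac{u_++D_i}{m},\qquad(\bar A^2U)_i=\frac{u_+}{m}-\frac{2D_i}{m^2}.
\]
The difference is $\omega D_i$. In both families, the rows of $(I-\bar A)U$ sum to zero over the edge positions and over the query positions. So the remaining rows of $\bar A(I-\bar A)U$ vanish, which proves the claim.

Finally, $U^{(2)}=(I-\gamma A_2)(I-A_1)U$. Hence $\|U^{(2)}/\gamma+B\|$ is at most $T^{O(1)}(\rho^{-2}+\gamma^{-1})$ plus a negligible term. This is at most $\beta/T$ for large $\rho$ and $\gamma$.
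\end{proof}

\begin{lemma}[Step 5]\label{lem:ns}
After step 5, put $F_j=-U^{(2j+2)}/\gamma_j$ for $0\le j\le k$. For every input $x$ of the family, $\|F_j\|\le2$, the logits of each layer $2j+3$ with $j<k$ have norm $O(\beta)$, and
\[
\big|\,2\|u_q^{(L)}\|^2/\gamma_k^2-\lev(x)\big|\le m^{-4}/2.
\]
This remains true if the rates of step 5 are multiplied by $1+O(\beta)$.
\end{lemma}
\begin{proof}
Before the step, $CU^{(l-1)}=CU^{(2)}$ for all $l\ge3$. So all updated layers have the same $G$ in Lemma~\ref{lem:query}. By Lemma~\ref{lem:bind},
\begin{equation}\label{eq:G}
\|G/\gamma^2-BB^\top\|_F=O(\beta).
\end{equation}
The query rows give $\|BB^\top\|_F\ge4$, so $\tau\ge\gamma^4/N$. On the other hand, $\|R^\top\Sigma R\|=O(\rho^2\gamma^2T)$. Therefore $\|\Gamma\|=\tau$, and $\Gamma/\|\Gamma\|$ is $\Pi$ plus a matrix of norm $O(\rho^2TN/\gamma^2)$ supported on $\cS^\perp$. For large $\gamma$, and as long as $\|F_j\|\le2$, the logits of layer $2j+3$ are
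\[
\Lambda=\beta F_jF_j^\top+O(\beta^2).
\]
A factor $1+O(\beta)$ in the rate only changes the error term.

\emph{One pair of layers.} For $\|\Lambda\|\le1$, expanding the softmax entry by entry leaves errors $O(\|\Lambda\|^2/T)$. So, in operator norm,
\begin{equation}\label{eq:softmax}
\softmax(\Lambda)=J+\Lambda C/T+O(\|\Lambda\|^2).
\end{equation}
Layer $2j+4$ multiplies $U$ by $C$, and $CJ=0$. With $\Phi(F)=(3F-FF^\top F)/2$, we get
\[
F_{j+1}=\tfrac32\,C\Big(I-\frac{T}{3\beta}\softmax(\Lambda)\Big)F_j=\Phi(CF_j)+O(T\beta).
\]

\emph{Iterating.} The map $\Phi$ keeps singular vectors and applies $x\mapsto(3x-x^3)/2$ to singular values. This function maps $[0,1]$ to itself. So the exact iterates $\Phi^j(B/T)$ have norm at most $1$ and are fixed by $C$. Also, $\Phi$ is $8$-Lipschitz on the ball of radius $2$. By induction,
\[
\|F_j-\Phi^j(B/T)\|=O(8^jT\beta).
\]
This is at most $m^{-5}$ for all $j\le k$, because $\beta$ is chosen after $k$. In particular $\|F_j\|\le2$ throughout.

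Let $\Delta$ be the Laplacian of the input graph and let $\chi=e_s-e_t$. Then
\begin{equation}\label{eq:BB}
B^\top B=2(\omega^2\Delta+\chi\chi^\top).
\end{equation}
This matrix dominates $2\omega^2(\Delta+\chi\chi^\top)$ and has the same kernel. The nonzero Laplacian eigenvalues of a graph on at most $2m$ vertices are at least $1/(2m)^2$, and $\omega\ge1/m$. So the nonzero singular values of $B/T$ lie in $[1/(2m^2T),1]$. The function $(3x-x^3)/2$ multiplies $x$ by at least $11/8$ when $x\le1/2$, and multiplies $1-x$ by at most $5/8$ when $x\ge1/2$. Hence for $k$ a large multiple of $\log m$, the matrix $\Phi^k(B/T)$ is within $m^{-5}$ of $B\,((B^\top B)^+)^{1/2}$, where $+$ denotes the pseudoinverse.

\emph{The query row.} Row $q$ of this last matrix has squared norm $\frac12\chi^\top(\omega^2\Delta+\chi\chi^\top)^+\chi$. If $s$ and $t$ are not connected, then $\chi$ is outside the range of $\Delta$, and the value is $1/2$. Otherwise $\chi^\top\Delta^+\chi=\Res(x)$, and the Sherman--Morrison formula on the range of $\Delta$ gives $\frac12\Res(x)/(\omega^2+\Res(x))$. In both cases the value is $\lev(x)/2$.
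\end{proof}

These proofs also show that all ideal parameters and hidden states have norm at most $P$, and that every gradient used in the ideal run has norm between $1/P$ and $P$.

\subsection{Stability of the attention layers}
\begin{lemma}\label{lem:chain}
Let $Z_l=\Psi_l(Z_{l-1},\theta)$ for $0\le l\le L$, with $Z_{-1}$ fixed, and let $Z_l^\circ$ be the states at $\theta^\circ$. Let $H\ge\max(4,L+1)$ and assume:
\begin{enumerate}
\item[(i)] the first and second derivatives of $\Psi_l$ have norm at most $H$ within distance $1$ of $(Z_{l-1}^\circ,\theta^\circ)$;
\item[(ii)] every product of consecutive Jacobians $\partial_Z\Psi_l(Z_{l-1}^\circ,\theta^\circ)$ has norm at most $H$.
\end{enumerate}
If $x=\|\theta-\theta^\circ\|\le H^{-7}$, then $Z_L$ and $\partial Z_L/\partial\theta$ differ from their values at $\theta^\circ$ by at most $7H^9x$.
\end{lemma}
\begin{proof}
Let $E_l=Z_l-Z_l^\circ$. By (i), $E_l$ is the ideal Jacobian applied to $E_{l-1}$, plus a term of norm at most $H(\|E_{l-1}\|^2+x)$. Unrolling and using (ii) gives
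\[
\|E_l\|\le H^3\big(\max_{j<l}\|E_j\|^2+x\big).
\]
By induction $\|E_l\|\le2H^3x$. So the first derivatives of each $\Psi_l$ change by at most $3H^4x$.

Expand a product of perturbed Jacobians around the ideal ones. By (ii), a term containing $r$ differences has norm at most $H^{r+1}(3H^4x)^r$. The product thus changes by at most $H((1+3H^5x)^H-1)\le6H^7x$. Finally, $\partial Z_L/\partial\theta$ is a sum of at most $H$ such products, each multiplied by some $\partial_\theta\Psi_l$.
\end{proof}

\begin{lemma}\label{lem:stable}
At each $\theta_t^\circ$ with $t\le5$, and on every input of the family, the embedding and the attention layers satisfy the hypotheses of Lemma~\ref{lem:chain} with $H\le P$.
\end{lemma}
\begin{proof}
A layer is built from matrix products and a $T\times T$ softmax. Its derivatives in operator norm are bounded by a polynomial in $T$ and the norms of its arguments, independently of $d$. This gives (i).

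Before step 3 the Jacobians of the attention layers are the identity. Afterwards each $M_l$ has range in $\cS$, so every layer preserves the component $\mathrm dZ\,(I-\Pi)$ of a perturbation. The Jacobians are therefore block triangular. One diagonal block is the identity, and the other acts on $\mathrm dU=\mathrm dZ\,\Pi$. The off-diagonal block of a product is a sum of at most $L$ terms, each a product of $\mathrm dU$-blocks times one factor of norm at most $P$. It therefore suffices to bound products of $\mathrm dU$-blocks.

For the pair of layers $2j+3,2j+4$, with $A=A_{2j+3}$ and $U=U^{(2j+2)}$, this block is
\[
\mathrm dU\;\longmapsto\; C\,\mathrm dU-\frac T{3\beta}\,C\big((A-J)\,\mathrm dU+\mathrm dA\;U\big).
\]
Before step 5, $A=J$ and $\mathrm dA=0$, so its norm is $1$. After step 5, Lemma~\ref{lem:ns} gives $\|U\|\le2\gamma_j$ and $\|\Lambda\|=O(\beta)$. Since $\beta T\le1$, \eqref{eq:softmax} gives $\|A-J\|=O(\beta/T)$. Differentiating the softmax entry by entry gives
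\[
\mathrm dA=\mathrm d\Lambda\,C/T+O(\|\Lambda\|\,\|\mathrm d\Lambda\|),\qquad\text{where}\quad\|\mathrm d\Lambda\|=O(\beta\|\mathrm dU\|/\gamma_j).
\]
So $\|\mathrm dA\,U\|=O(\beta\|\mathrm dU\|/T)$, and the block has norm at most an absolute constant.

Any run of consecutive layers consists of at most $k$ such pairs and a bounded number of other layers. Its $\mathrm dU$-block has norm at most $2^{O(k)}P$, which is polynomial. This gives (ii).
\end{proof}

\subsection{The output layer and the actual run}
Write $f(x)=c+\langle a,\varphi(x)\rangle$, where $\varphi_r(x)=\frac1{T\sqrt h}\sum_i\sigma(\alpha\langle w_r,z_i^{(L)}\rangle+b_r)$. Except with negligible probability, the matrix $(w_r)$ and the vector $(b_r)$ have norm $O(\sqrt h)$. If the final hidden states have norm at most $P$, then $\varphi(x)$ is within $P\alpha$ of $(\sigma(b_r)/\sqrt h)_r$. In that case $\varphi(x)$, and any average of such vectors, has norm $\Theta(1)$.

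We will replace averages over $r$ by expectations, for $O(d)$ functions of $(w_r,b_r)$ indexed by $z,z'$ in the ball of radius $1/\alpha$. These functions are chosen independently of the $(w_r,b_r)$. Their values, and their Lipschitz constants in $(z,z')$, are polynomial in $P$, $1/\alpha$, $\|w_r\|$ and $|b_r|$. Truncating to $\|w_r\|+|b_r|\le d$ has a negligible effect. We may then apply Hoeffding's inequality on a net with $\exp(O(d\log m))$ points. For a large polynomial $h$, except with negligible probability, all these averages are within $\delta/d$ of their expectations, uniformly in $z$ and $z'$. We assume this from now on.

We also assume that the initial bias satisfies $m\le|c_0|\le m^2/\eps$. This fails with probability at most $0.8\eps$ plus a negligible term. All our assumptions together thus hold with probability at least $1-\eps$. Let $\varsigma=\sgn(c_0)$, and recall that we may take $\delta\le\alpha^3$.

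Suppose that $|c|\ge m/2$ and $|f-c|=O(1)$. Up to a negligible error, the derivative of the loss in $f$ is then $\mathbf 1\{Y=0\}$ if $c>0$, and $-\mathbf 1\{Y=1\}$ if $c<0$. So for any block in which $\nabla f$ is polynomially bounded,
\begin{equation}\label{eq:saturated}
\nabla\cL=\sgn(c)\,\pi_y\,\E_{D_y}\nabla f+\text{negligible},\qquad y=\mathbf 1\{c<0\}.
\end{equation}

\begin{lemma}[Step 1]\label{lem:head}
After step 1, $\|a\|=O(1)$, and there is a positive $\xi=\Theta(1)$ such that for $\|z\|\le P$,
\[
\nabla\psi(z)=-\varsigma\,\xi\,\kappa_2\,\alpha^2\,\big(z+\kappa\mu+O(P\alpha)\big).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:saturated}, $a=-\varsigma\xi\,\E_{D_y}\varphi(X)+O(\delta/\eps)$ with $\xi=1/\|\E_{D_y}\varphi(X)\|$. Let $z'$ be the final hidden state of the initial network at a uniformly random position of $X\sim D_y$. By Lemmas~\ref{lem:schur}, \ref{lem:chain} and~\ref{lem:stable}, $\|z'\|\le P$ and $\E z'=\mu+O(P\delta)$. Replacing the average over $r$ by an expectation gives
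\[
\nabla\psi(z)=-\varsigma\xi\alpha\;\E_{z'}\E_{w,b}\big[\sigma(\alpha\langle w,z'\rangle+b)\,\sigma'(\alpha\langle w,z\rangle+b)\,w\big]+O(\alpha\delta/\eps).
\]
By Gaussian integration by parts, the inner expectation equals
\[
\alpha\,\E\big[\sigma'(\alpha\langle w,z'\rangle+b)\,\sigma'(\alpha\langle w,z\rangle+b)\big]\,z'
+\alpha\,\E\big[\sigma(\alpha\langle w,z'\rangle+b)\,\sigma''(\alpha\langle w,z\rangle+b)\big]\,z.
\]
The two scalar expectations are $\kappa_1+O(P\alpha)$ and $\kappa_2+O(P\alpha)$.
\end{proof}

We now have everything needed for the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:features}]
As long as \eqref{eq:saturated} holds, each update of $c$ subtracts $(2m^2/\eps)\sgn(c)$. This flips the sign of $c$ and keeps $|c|\ge m$. So $\sgn(c)$ is $-\varsigma$ during steps 2, 3 and 5, and is $\varsigma$ during step 4. Consider the ideal run with the corresponding classes $y$.

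We show by induction that $\|\theta_t-\theta_t^\circ\|\le P\alpha$ for $t\le5$. This holds for $t=1$. Suppose it holds for $t-1$. By Lemmas~\ref{lem:chain} and~\ref{lem:stable}, the final hidden states and their derivatives in $\theta$ are within $P\alpha$ of their ideal values, which have norm at most $P$. In particular $|f-c|=O(1)$ and \eqref{eq:saturated} applies. By Lemma~\ref{lem:head} and the chain rule, the estimate received by an inner block at step $t$ is
\begin{equation}\label{eq:compare}
\hat g=-\varsigma\sgn(c)\;\pi_y\,\xi\,\kappa_2\,\alpha^2\,\big(g^\circ+O(P\alpha)\big),
\end{equation}
where $g^\circ$ is the gradient of $\E_{D_y}\cH$ at $\theta_{t-1}^\circ$. The tolerance $\delta\le\alpha^3$ is included in the error term. The sign $-\varsigma\sgn(c)$ is positive at steps 2, 3 and 5 and negative at step 4, as in the ideal run. Since $\|g^\circ\|\ge1/P$ and the rates are at most $P$, the actual and ideal updates differ by at most $P\alpha$. This completes the induction. As there are only five steps, $P$ remains polynomial.

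Thus, on every input of the family, the final hidden states are within $P\alpha$ of the ideal ones. For small $\alpha$, Lemma~\ref{lem:ns} gives part 1 with $\zeta=2/\gamma_k^2$.

For part 2, let $p=p_q^\circ$ be the ideal positional embedding of position $q$, and define
\[
\mathcal A(w,b)=\zeta T\,\big(\|\Pi w\|^2-(N-1)\big)\left(\frac{\langle p,w\rangle\,\sigma'''(b)}{\rho^2\alpha^3\,\E[\sigma'''(b)^2]}+\frac{\sigma''(b)}{T\alpha^2\,\E[\sigma''(b)^2]}\right).
\]
Both denominators are positive. Indeed, $\sigma''$ is not identically zero since $\kappa_2>0$, and it is not a nonzero constant since $\sigma'$ is bounded. Recall that $p\perp\cS$. Integrating by parts three times in the first term and twice in the second gives, for $\|z\|\le P$,
\[
\E_{w,b}\big[\mathcal A(w,b)\,\sigma(\alpha\langle w,z\rangle+b)\big]=\zeta T\,\|\Pi z\|^2\Big(\frac{\langle p,z\rangle}{\rho^2}+\frac1T\Big)+O(P\alpha).
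\]
By \eqref{eq:R}, the last bracket equals $\mathbf 1\{i=q\}$ at the ideal state $z_i^{(L)}$. Put $a'_r=\mathcal A(w_r,b_r)/\sqrt h$. Replacing averages over $r$ by expectations, we get $\|a'\|\le P/\alpha^3$ and
\[
|\langle a',\varphi(x)\rangle-\lev(x)|\le2m^{-4}
\]
for every input $x$. Take $a^*=-4m^4a'$ and $c^*=4m^4-2m$. If $\lev(x)=1$, then $f(x)\le-m$. If $\lev(x)\le1-1/(1+m^3)$, then $f(x)\ge m$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:cycle} and~\ref{thm:general}}\label{app:learning}
Once the features are fixed, what remains is logistic regression with a margin. For the cycle task we also check that the gradient norms are known in advance, so that no normalization is needed.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
After step 5, $\cL$ is a convex function of $(a,c)$. Since $\|\varphi(x)\|=O(1)$, both $\cL$ and its gradient are $O(1)$-Lipschitz. By Theorem~\ref{thm:features} and its proof, $\cL(a^*,c^*)\le e^{-m}$, and the current point is within $P/\alpha^3$ of $(a^*,c^*)$.

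For a convex function with $H$-Lipschitz gradient and a rate $\eta\le1/H$, the gradient step is nonexpansive, and $t$ exact steps from $x_0$ reach a value at most $\cL(x^*)+\|x_0-x^*\|^2/(2\eta t)$ for every $x^*$. By nonexpansiveness, the gradient errors move the iterate by $O(t\delta)$ in total. So after $t$ steps,
\[
\cL\le e^{-m}+\frac{P}{\alpha^6t}+O(t\delta).
\]
Choosing $t$ and then $\delta$, as in Section~\ref{sec:schedule}, makes this at most $\eps\log2$. Each misclassified example has loss at least $\log2$, so the error is at most $\eps$. None of the hyperparameters depends on the distribution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Here $m=2n$ and $\pi_0=\pi_1=1/2$. In steps 2 to 4, the norm of the ideal gradient $g^\circ$ is determined by the hyperparameters and by $\E\|\bar u\|^2$, $\tau$ and $\Sigma$. The quantities $\|\bar u\|$ and $\|G\|_F=\|U^\top CU\|_F$ depend only on the multiset of name counts, which is the same on all inputs. The matrix $\Sigma$ depends only on the collision probabilities, which were computed in Lemma~\ref{lem:bind} and are the same in both classes. So $\|g^\circ\|$ is a number $\bar g$ known in advance.

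In step 5, $\|g^\circ\|=\lambda_l\tau/T^2$. For $n\ge3$, the graph is simple and $2$-regular, and $s,t$ are not adjacent. So \eqref{eq:BB} gives $\|BB^\top\|_F^2=4(6m\omega^4+8\omega^2+4)$ on every input of the task. By \eqref{eq:G}, $\|g^\circ\|=(1+O(\beta))\,\bar g$, where
\[
\bar g=\frac{4\lambda_l\gamma^4(6m\omega^4+8\omega^2+4)}{T^2(N-1)}.
\]

Now use plain steps with the following rates. In step 1, $a$ has rate $2$, so that Lemma~\ref{lem:head} holds with $\xi=1$. In steps 1, 3 and 4, $c$ has rate $4m^2/\eps$. It then follows its previous values up to an error $O(m^2\delta/\eps)$, so its signs are unchanged and $|c|\ge m/2$. An inner block with rate $\eta$ in Table~\ref{tab:schedule} gets the rate $2\eta/(\kappa_2\alpha^2\bar g)$. All these rates are polynomial and fixed in advance.

By \eqref{eq:compare}, each inner update is $\mp\eta\,g^\circ/\bar g+O(P\alpha)$. Up to the error $O(P\alpha)$, this is the ideal run with the rates of step 5 multiplied by $1+O(\beta)$, which Lemma~\ref{lem:ns} allows. The proofs of Theorems~\ref{thm:features} and~\ref{thm:general} now apply without further change.
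\end{proof}

\end{document}
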